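\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}

\title{Estimating Schr\"odinger Bridge Time-Series Drifts without Chaining:\\
A One-Grid Proof of the Finite-Sample Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the uniform finite-sample bound of Mazhar and Pham for the kernel estimator of the Schr\"odinger bridge time-series (SBTS) drift. The hypotheses, the range of bandwidths and confidence levels, and the logarithmic factor are unchanged. The original argument uses symmetrization, Dudley's entropy integral, Bousquet's inequality and a quoted theorem on density estimators. Ours uses one finite grid and the inequality $e^z\le1+z+z^2$ for $|z|\le1$.

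The bound already contains the bias $h^\beta$, so the grid only has to resolve the estimator to that accuracy. Its size is then a power of $1/h$, and a union bound gives the stated logarithm. We also record short proofs of the accompanying central limit theorem, oracle inequality and minimax lower bound.
\end{abstract}

\section{Introduction}

A Schr\"odinger bridge is the path law closest to a reference process, in relative entropy, among those with prescribed marginals \cite{leonard}. Prescribing the joint law of a time series gives the SBTS model of \cite{hhp}, whose drift is a ratio of conditional expectations and can be estimated by kernel regression. The main theorem of Mazhar and Pham \cite[Theorem~4.2]{mp} bounds the error of this estimator uniformly in time, state and conditioning point. Their proof rests on empirical-process theory. We show that the theorem does not need it.

\paragraph{Problem and scope.}
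We observe $M$ independent pairs in $\R^d\times\R^d$ whose density has smoothness $\beta$. For bandwidth $h$ and confidence $1-\delta$, the goal is a uniform error of order
\[
h^\beta+\sqrt{\frac{\log(1/h)+\log(2/\delta)}{Mh^d}}.
\]
As in \cite{mp}, the kernel may be signed and is only Lipschitz, and the numerator and denominator may use different bandwidths.

\paragraph{Why one grid suffices.}
A grid that resolves a kernel average to the size of its random fluctuation must become finer as $M$ grows. A union bound over it therefore produces $\log M$, and chaining is the usual way to replace this by $\log(1/h)$. Here, however, a discretization error of order $h^\beta$ is harmless. The averages have Lipschitz constant $O(h^{-d-1})$, so mesh $h^{\beta+d+1}$ is enough. The logarithm of the number of grid points is then $O(\log(2/h))$, whatever $M$ is.

\paragraph{Contributions.}
The statements below are due to \cite{mp}. Our contribution concerns their proofs.
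\begin{enumerate}
\item \textbf{One elementary deviation lemma.} Lemma~\ref{lem:dev} replaces the three deviation lemmas of \cite{mp} and the empirical-process results behind them. Its only probabilistic tools are Markov's inequality and the union bound.
\item \textbf{The full finite-sample theorem.} This lemma and the mean value inequality on a box prove Theorem~\ref{thm:main}. The complete argument is in Appendices~\ref{app:A}--\ref{app:C}.
\item \textbf{Companion results.} The same estimates give the pointwise limit law and the oracle inequality. In the lower bound, a linear perturbation replaces the projection and real-analyticity argument of \cite{mp}. None of these results is used for Theorem~\ref{thm:main}.
\end{enumerate}

\section{Related Work}

The drift formula and its kernel estimation come from Hamdouche, Henry-Labord\`ere and Pham \cite{hhp}. Sheng, Song and Sun \cite{sss} prove convergence of a regularized SBTS generator under different assumptions, and Bocchi \cite{bocchi} proves uniform consistency on compact sets for a variant with a triangular reference process. The only proof of Theorem~\ref{thm:main} that we know is in \cite[Appendices~A--C]{mp}. It takes the density bound from Gin\'e--Guillou \cite{gg} and Einmahl--Mason \cite{em}. It treats the weighted averages by an $L_2$ entropy estimate, symmetrization, Dudley's integral and Bousquet's inequality \cite{bousquet}.

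Portier \cite{portier} recently obtained uniform kernel bounds without entropy integrals. His method uses symmetrization and a bound on the shatter coefficient of the subgraphs, which is not among our hypotheses.

\paragraph{Technical distinction from standard kernel theory.}
Combining a grid with a scalar exponential inequality is classical. See Tsybakov \cite[Section~1.6]{tsybakov}, Hansen \cite{hansen} and, for parameter-dependent weights, Kristensen \cite{kristensen}. These are the closest precedents for our method. They give asymptotic rates in terms of $\log M$. What we add is the observation that tying the mesh to the bias yields the non-asymptotic $\log(1/h)$ statement of \cite{mp}, and that the bridge weight needs no special treatment. The Taylor estimate of the bias is standard and also appears in \cite{mp}. Our exponential-moment computation is the usual proof of a Bernstein-type inequality.

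\section{Problem Setup and Estimator}

Let $0<s<u$, $\Delta=u-s$ and $\Delta(t)=u-t$. The data $(X_s^{(m)},X_u^{(m)})$, $1\le m\le M$, are independent copies of a pair $(X_s,X_u)$ with law $\nu$. Its density $p$ vanishes outside $B\times B$, where $B\subset\R^d$ is bounded. For a query $\theta=(t,x,\xi)$ and a weight $w(\theta,y)$, put
\[
F(\theta,y)=\exp\Big(-\frac{|y-x|^2}{2\Delta(t)}+\frac{|y-\xi|^2}{2\Delta}\Big),
\qquad
S[w](\theta)=\int_B w(\theta,y)\,p(\xi,y)\,dy .
\]
With $f=S[1]$, $g_1=S[F]$ and $g_2=S[yF]$, the SBTS drift is
\[
a^*(\theta)=\frac1{\Delta(t)}\Big(\frac{g_2(\theta)}{g_1(\theta)}-x\Big).
\]

\paragraph{Kernel plug-in estimator.}
Write $K_h=h^{-d}K(\cdot/h)$ and
\[
\hat S_h[w](\theta)=\frac1M\sum_{m=1}^M w(\theta,X_u^{(m)})\,K_h(X_s^{(m)}-\xi).
\]
Given $h_1,h_2>0$, set $\hat f_j=\hat S_{h_j}[1]$, $\hat g_1=\hat S_{h_1}[F]$, $\hat g_2=\hat S_{h_2}[yF]$ and
\[
\hat a=\frac1{\Delta(t)}\Big(\frac{\hat g_2/\hat f_2}{\hat g_1/\hat f_1}-x\Big).
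\]

\subsection{Assumptions}

We keep the two assumptions of \cite{mp}. Fix $\beta>0$ and let $\ell$ be the largest integer strictly below $\beta$. The H\"older norm of a function $r$ on an open set is
\[
\|r\|_{C^\beta}=\sum_{|\alpha|\le\ell}\sup|D^\alpha r|
+\sum_{|\alpha|=\ell}\sup_{z\ne z'}\frac{|D^\alpha r(z)-D^\alpha r(z')|}{|z-z'|^{\beta-\ell}}.
\]

\begin{assumption}[Kernel]\label{ass:K}
The function $K:\R^d\to\R$ is Lipschitz and vanishes for $|v|\ge R_K$. It satisfies $\int K=1$ and $\int v^\alpha K(v)\,dv=0$ for $1\le|\alpha|\le\ell$.
\end{assumption}

\begin{assumption}[Pair-law regularity]\label{ass:p}
For each $y\in B$, the function $p(\cdot,y)$ on $B$ has an extension $\bar p(\cdot,y)$ to a neighborhood of $B$ with $\|\bar p(\cdot,y)\|_{C^\beta}\le L_p$. Also, $f\ge f_{\min}>0$ on $B$.
\end{assumption}

\section{Main Results}

Both assumptions are in force from now on. Fix $R,\rho>0$ and $\eta\in(0,\Delta)$, and let
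\[
Q=[s,u-\eta]\times\{x:|x|\le R\}\times\{\xi\in B:\operatorname{dist}(\xi,\partial B)\ge\rho\}.
\]
We take $Q$ nonempty and write $\|r\|=\sup_Q|r|$. As in \cite{mp}, all bandwidths are at most $\rho/R_K$.

The statement in \cite{mp} contains an unspecified entropy constant $C_K$. We allow $C_K$ to be any fixed positive number. Other constants may depend on $d,\beta,L_p,f_{\min},B,K,\Delta,R,\eta,\rho$ and $C_K$, but never on $M$, $\delta$ or the bandwidths. The value of $C$ may change from line to line.

\subsection{Deterministic ratio transfer}

Let $T=(g_2,g_1,f,f)$ and $\hat T=(\hat g_2,\hat g_1,\hat f_1,\hat f_2)$, both with values in $\R^{d+3}$. Let $E=\max_i\|\hat T_i-T_i\|$ be the largest coordinate error.

\begin{proposition}[Ratio transfer]\label{prop:ratio}
There are $\gamma,C>0$ such that, whenever $E\le\gamma$, the estimator is well defined on $Q$ and $\|\hat a-a^*\|\le CE/\eta$.
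\end{proposition}

\subsection{Finite-sample uniform bound}

Let $\Lambda(h,\delta)=d\log(C_K/h)+\log(2/\delta)$. Following \cite{mp}, the pair $(h_1,h_2)$ is \emph{$\delta$-admissible} if the square roots below are real and
\[
\sum_{j=1}^2\Bigg(h_j^\beta+\sqrt{\frac{\Lambda(h_j,\delta)+\log4}{Mh_j^d}}\Bigg)\le c_0 .
\]

\begin{theorem}[Uniform finite-sample bound; {\cite[Theorem~4.2]{mp}}]\label{thm:main}
There are $c_0,C>0$ with the following property. If $M\ge1$, $\delta\in(0,1)$ and $(h_1,h_2)$ is $\delta$-admissible, then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\sup_{Q}|\hat a-a^*|\le\frac C\eta\Bigg[h_1^\beta+h_2^\beta
+\sqrt{\frac{\Lambda(h_1,\delta)}{Mh_1^d}}+\sqrt{\frac{\Lambda(h_2,\delta)}{Mh_2^d}}\Bigg].
\end{equation}
\end{theorem}

The exponent of $F$ has a negative and a positive part, but our proof never separates them. It uses only that $F$ is smooth and positive on a compact convex set containing $Q\times B$. One estimate therefore covers every coordinate of $\hat T$.

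\begin{corollary}[Oracle bandwidth]\label{cor:rate}
Let $\delta$ be fixed, or a fixed negative power of $M$. Put $L_M=d\log(C_KM)+\log(2/\delta)$ and $h_1=h_2=(L_M/M)^{1/(2\beta+d)}$. For large $M$ this pair is $\delta$-admissible, and
$\|\hat a-a^*\|\le C\eta^{-1}(L_M/M)^{\beta/(2\beta+d)}$
with probability at least $1-\delta$.
\end{corollary}

\begin{remark}[The two logarithms]
Applying $\log z\le z$ to $z=Mh^{2\beta+d}$ gives
\[
\frac{\log M}{Mh^d}\le h^{2\beta}+(2\beta+d)\frac{\log(1/h)}{Mh^d}.
\]
Thus, in a bound that contains $h^\beta$, replacing $\log M$ by $\log(1/h)$ gains at most a constant factor. This explains why chaining can be avoided.
\end{remark}

\subsection{Pointwise asymptotic normality}

\begin{theorem}[Pointwise CLT; {\cite[Theorem~4.7]{mp}}]\label{thm:clt}
Fix $t\in[s,u-\eta]$, $|x|\le R$ and $\xi\in\operatorname{int}B$, and put $\psi(y)=(y-x-\Delta(t)a^*(\theta))F(\theta,y)$. If $h_1=h_2=h$ with $Mh^d\to\infty$ and $Mh^{2\beta+d}\to0$, then
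\[
\sqrt{Mh^d}\,\big(\hat a(\theta)-a^*(\theta)\big)\Rightarrow
\mathcal N\Big(0,\ \frac{f(\xi)\int K^2}{\Delta(t)^2g_1(\theta)^2}\,\Var\big(\psi(X_u)\mid X_s=\xi\big)\Big).
\]
\end{theorem}

\subsection{Adaptive oracle inequality and minimax optimality}

Let $\mathfrak P$ be the class of laws satisfying Assumption~\ref{ass:p}, and put $\mathcal R_\nu(\tilde a)=\sup_Q\E_\nu|\tilde a-a^*|$. Let $\mathcal H$ be a dyadic set of bandwidths running from a fixed $h_0\le\min(1,\rho/R_K)$ down to order $M^{-1/d}$.

\begin{theorem}[Oracle inequality; {\cite[Theorem~4.9]{mp}}]\label{thm:oracle}
For large $M$, the selected estimator $\hat a_{\rm GL}$ recalled in Appendix~\ref{app:E} satisfies
\[
\sup_{\nu\in\mathfrak P}\mathcal R_\nu(\hat a_{\rm GL})
\le C\min_{h\in\mathcal H}\Big(h^\beta+\sqrt{\frac{\log M}{Mh^d}}+\frac{\log M}{Mh^d}\Big)+\frac CM
\le C'\Big(\frac{\log M}M\Big)^{\beta/(2\beta+d)}.
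\]
The constants also depend on the tuning constants of the selector.
\end{theorem}

Call $\nu_0\in\mathfrak P$ \emph{interior} if $\inf_Bf_0>f_{\min}$ and $\sup_y\|\bar p_0(\cdot,y)\|_{C^\beta}<L_p$, in the norm that defines the class. The uniform law on $B\times B$ is interior when $f_{\min}<|B|^{-1}$ and $L_p>|B|^{-2}$. These are the compatibility conditions of \cite{mp}.

\begin{proposition}[Lower bound; cf.\ {\cite[Corollary~4.10]{mp}}]\label{prop:lower}
Let $\nu_0$ be interior. There are $c,C>0$, depending also on $\nu_0$, such that for large $M$,
\[
\inf_{\tilde a}\sup_{\nu\in\mathfrak P}\mathcal R_\nu(\tilde a)\ge cM^{-\beta/(2\beta+d)}.
\]
This remains true if the supremum is restricted to laws with $\sup_y\|(\bar p-\bar p_0)(\cdot,y)\|_{C^\beta}\le C$ and $\sup|p-p_0|\le CM^{-\beta/(2\beta+d)}$.
\end{proposition}

\section{Discussion and Limitations}

Our argument bounds bias and fluctuation together. It does not recover the $\log(1/h)$ bounds of \cite{gg,em} for the centered process alone, and it makes no attempt at good numerical constants. The auxiliary lemmas of \cite{mp} allow all $x\in\R^d$. We treat $|x|\le R$, which is the range of the theorem. As in \cite{mp}, the constant in \eqref{eq:main} depends on $\eta$, so the factor $1/\eta$ does not describe the full behavior near the terminal time.

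\section{Conclusion}

The uniform guarantee for the SBTS drift estimator follows from a scalar tail bound on one grid, once the mesh is matched to the bias. The same lemma supplies the deviation bound needed for adaptive bandwidth selection.

\appendix

\section{Proof roadmap and auxiliary notation}\label{app:A}

This appendix bounds the kernel averages, Appendix~\ref{app:B} treats the ratio, and Appendix~\ref{app:C} combines the two into Theorem~\ref{thm:main}. The remaining appendices prove the companion results.

Let $\mathcal W=\{1,F,y_1F,\dots,y_dF\}$, and let $B'$ be a closed ball containing $B$. Each $w\in\mathcal W$ is smooth near the compact convex set $[s,u-\eta]\times\{|x|\le R\}\times B'\times B'$. It is therefore bounded and Lipschitz on $Q\times B$. By compactness, $F\ge F_{\min}$ there for some $F_{\min}\in(0,1]$. Finally, $p\le L_p$ gives $f\le L_p|B|$.

\subsection{One uniform bound for all kernel averages}

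\begin{lemma}\label{lem:dev}
There is a constant $C_1$ with the following property. Let $0<h\le\min(1,\rho/R_K)$ and $\delta\in(0,1)$, and put
\[
L=\log\frac2{h\delta},\qquad \sigma=\sqrt{\frac L{Mh^d}}.
\]
With probability at least $1-\delta/2$,
\[
\max_{w\in\mathcal W}\|\hat S_h[w]-S[w]\|\le C_1(h^\beta+\sigma+\sigma^2).
\]
\end{lemma}

\begin{proof}
\textbf{1. One summand.}
Let $W(\theta)=w(\theta,X_u)K_h(X_s-\xi)$. There is a constant $A$ such that, for all $w\in\mathcal W$ and $\theta,\theta'\in Q$,
\begin{align}
|W(\theta)|&\le Ah^{-d}, & |W(\theta)-W(\theta')|&\le Ah^{-d-1}|\theta-\theta'|,\label{eq:path}\\
\E W(\theta)^2&\le Ah^{-d}, & |\E W(\theta)-S[w](\theta)|&\le Ah^\beta.\label{eq:mom}
\end{align}
The bounds \eqref{eq:path} hold because $w$ and $K$ are bounded and Lipschitz and $h\le1$. The second-moment bound holds because $w$ and $f$ are bounded and $\int K_h^2=h^{-d}\int K^2$. For the bias, write
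\[
\E W(\theta)-S[w](\theta)=\int_B w(\theta,y)\int_{|v|<R_K} K(v)\,\big[p(\xi+hv,y)-p(\xi,y)\big]\,dv\,dy .
\]
The open ball of radius $hR_K\le\rho$ about $\xi$ lies in $B$. By Taylor's formula, the bracket is a polynomial in $v$ of degree at most $\ell$ without constant term, plus a remainder bounded by $C|hv|^\beta$. The polynomial integrates to zero against $K$, which proves \eqref{eq:mom}.

\smallskip
\textbf{2. One point.}
Put $Z=\hat S_h[w]-\E\hat S_h[w]$, $\mu=\min(\sigma,1)$ and $\lambda=\mu h^d/A$. At a fixed $\theta$ we have $|\lambda W|\le1$ and $\lambda^2\E W^2\le\lambda\mu$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E e^{\pm\lambda W}\le1\pm\lambda\E W+\lambda\mu\le e^{\pm\lambda\E W+\lambda\mu}.
\]
Independence gives $\E e^{\pm M\lambda Z(\theta)}\le e^{M\lambda\mu}$. By Markov's inequality, for every $z>0$,
\begin{equation}\label{eq:tail}
\P\Big(|Z(\theta)|>\mu+\frac z{M\lambda}\Big)\le2e^{-z}.
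\end{equation}

\smallskip
\textbf{3. One grid.}
Tile $\R^{2d+1}$ by cubes of diameter $h^{\beta+d+1}$, and choose a point of $Q$ in each cube that meets $Q$. Since $Q$ is bounded, the resulting set $G$ has at most $Ch^{-(2d+1)(\beta+d+1)}$ points. Hence
\[
z:=\log\frac{4(d+2)|G|}{\delta}\le CL,
\qquad
\frac z{M\lambda}\le\frac{CA\sigma^2}\mu\le CA(\sigma+\sigma^2).
\]
Apply \eqref{eq:tail} to the $(d+2)|G|$ pairs $(w,\theta)\in\mathcal W\times G$. With probability at least $1-\delta/2$, we get $|Z|\le C(\sigma+\sigma^2)$ on $G$ for every $w$. By \eqref{eq:path}, $Z$ is $2Ah^{-d-1}$-Lipschitz, so passing from $G$ to $Q$ adds at most $2Ah^\beta$. By \eqref{eq:mom}, the bias adds at most $Ah^\beta$.
\end{proof}

\section{Deterministic Ratio Stability}\label{app:B}

\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
Put $\gamma=F_{\min}f_{\min}/2$. On $Q$ we have $f,g_1\ge2\gamma$, and all coordinates of $T$ are bounded by a constant. So there is a constant $H$ such that, when $E\le\gamma$, both $T$ and $\hat T$ take values in the box $[-H,H]^d\times[\gamma,H]^3$. The map $\Phi(v,b,c,e)=vc/(be)$ has bounded derivative on this box and is therefore Lipschitz there. It remains to note that
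\[
\hat a-a^*=\frac{\Phi(\hat T)-\Phi(T)}{\Delta(t)},\qquad \Delta(t)\ge\eta. \qedhere
\]
\end{proof}

\section{From Uniform Kernel Deviations to the Drift}\label{app:C}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c_0=\min\{1,\,C_K^{2\beta},\,\gamma/(4C_1)\}$, and let $r$ be the bracket in \eqref{eq:main}. Admissibility gives $r\le c_0$. In particular $h_j\le\min(1,C_K^2)$, so $C_K/h_j\ge h_j^{-1/2}\ge1$ and
\[
\sigma_j^2:=\frac{\log(2/(h_j\delta))}{Mh_j^d}\le\frac{2\Lambda(h_j,\delta)}{Mh_j^d}\le2 .
\]
Apply Lemma~\ref{lem:dev} at $h_1$ and at $h_2$. With probability at least $1-\delta$,
\[
E\le C_1\max_j\,(h_j^\beta+\sigma_j+\sigma_j^2)\le4C_1r\le\gamma .
\]
Proposition~\ref{prop:ratio} now gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The common bandwidth $h$ tends to zero and satisfies $L_M/(Mh^d)=h^{2\beta}$. For large $M$ we have $h\ge4/M$, and hence $0\le\Lambda(h,\delta)\le L_M-\log4$. Both the admissibility sum and the bracket in \eqref{eq:main} are then at most $4h^\beta$, which tends to zero.
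\end{proof}

\section{Pointwise asymptotic normality}\label{app:D}

This is the standard argument for a Nadaraya--Watson ratio.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
The hypotheses imply $h\to0$. Choose $\rho$ so that $\theta\in Q$. By \eqref{eq:mom} and Chebyshev's inequality, $\hat f_1\to f>0$ and $\hat g_1\to g_1>0$ in probability at $\theta$. Since $\hat f_1=\hat f_2$, with probability tending to one,
\[
\hat a-a^*=\frac{\hat S_h[\psi]}{\Delta(t)\,\hat g_1}.
\]
The coordinates of $\psi=(y-g_2/g_1)F$ are fixed linear combinations of weights in $\mathcal W$, and $S[\psi](\theta)=0$. The summand $V=\psi(X_u)K_h(X_s-\xi)$ therefore satisfies $|V|=O(h^{-d})$ and $\E V=O(h^\beta)=o((Mh^d)^{-1/2})$. By dominated convergence,
\[
h^d\,\E VV^\top=\iint K(v)^2\psi(y)\psi(y)^\top p(\xi+hv,y)\,dv\,dy
\longrightarrow f(\xi)\Var\big(\psi(X_u)\mid X_s=\xi\big)\int K^2 .
\]
The variables $\sqrt{h^d/M}\,(V-\E V)$ are bounded by $C(Mh^d)^{-1/2}\to0$, so Lindeberg's condition holds. The Lindeberg--Feller theorem and Slutsky's lemma finish the proof.
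\end{proof}

\section{Adaptive selector and oracle inequality}\label{app:E}

We recall the selector of \cite[Appendix~E]{mp}. For $j=1,2$, let $U_j=(g_j,f)$, and let $U_j^h=(\hat g_j,\hat f_j)$ be computed at bandwidth $h$. The norm of a pair is the larger of its two norms. Put
\[
\Lambda_{\mathcal H}(h)=d\log\frac{C_K}h+\log(8|\mathcal H|M^2),\qquad
\tau_h=\sqrt{\frac{\Lambda_{\mathcal H}(h)}{Mh^d}},\qquad
v_j(h)=b_j\tau_h+b_j'\tau_h^2 .
\]
As in \cite{mp}, the penalty constants must dominate those of the deviation bound. Here $b_j,b_j'\ge2\sqrt d\,C_1$ suffices. With $1\le\kappa_j\le\kappa_j'$, define
\[
J_j(h)=\max_{h'\in\mathcal H,\ h'\le h}\Big\{\|U_j^h-U_j^{h'}\|-\kappa_j\big(v_j(h)+v_j(h')\big)\Big\}_++\kappa_j'v_j(h).
\]
The decoupled rule takes $\hat h_j$ to minimize $J_j$. The diagonal rule takes $\hat h_1=\hat h_2$ to minimize $J_1+J_2$. The proof covers both.

Fix $D_{\min}>0$ such that $g_1/f\ge2D_{\min}$ on $Q$ for all laws in $\mathfrak P$, for example $D_{\min}=F_{\min}/2$. The estimator $\hat a_{\rm GL}$ equals $\hat a$ at the selected bandwidths if $\hat f_1,\hat f_2\ge f_{\min}/2$ and $\hat g_1/\hat f_1\ge D_{\min}/2$ throughout $Q$. Otherwise it is zero. As in \cite{mp}, we use the comparison of Goldenshluger and Lepski \cite{gl}.

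\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Apply Lemma~\ref{lem:dev} at each $h\in\mathcal H$ with $\delta=1/(|\mathcal H|M^2)$. For large $M$ we have $L\le2\Lambda_{\mathcal H}(h)\le C\log M$. Thus, outside an event of probability at most $M^{-2}$,
\[
\|U_j^h-U_j\|\le Ch^\beta+v_j(h)\quad\text{for all }j,h,
\qquad\text{and hence}\qquad
J_j(h)\le2Ch^\beta+\kappa_j'v_j(h).
\]
The definition of $J_j$ gives $\|U_j^h-U_j^{h'}\|\le J_j(h)+J_j(h')$ for all $h,h'\in\mathcal H$. Either rule satisfies $\sum_jJ_j(\hat h_j)\le\sum_jJ_j(h)$. So the error $E$ at the selected bandwidths obeys, for every $h\in\mathcal H$,
\[
E\le\sum_{j}\big(2J_j(h)+\|U_j^h-U_j\|\big)\le C(h^\beta+\tau_h+\tau_h^2).
\]
Choosing $h\asymp(\log M/M)^{1/(2\beta+d)}$ shows that $E\le\gamma$ for large $M$, and also gives the second inequality of the theorem. Since $\gamma\le\min(f,g_1)/2$, we get $\hat f_j\ge f/2$ and $\hat g_1/\hat f_1\ge g_1/(3f)$. Hence $\hat a_{\rm GL}=\hat a$, and Proposition~\ref{prop:ratio} bounds its error.

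On the exceptional event, the floors and $\|\hat g_2\|\le C\hat h_2^{-d}\le CM$ give $\|\hat a_{\rm GL}-a^*\|\le CM$. This event contributes at most $C/M$ to the risk.
\end{proof}

\section{Local and global minimax lower bounds}\label{app:F}

As in \cite{mp}, we use Le Cam's two-point method \cite[Chapter~2]{tsybakov} with a multiplicative bump. Taking the bump affine in $y$ makes the change in the drift proportional to a variance.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix $\theta^\circ=(t^\circ,x^\circ,\xi^\circ)\in Q$. Let $\pi$ be the probability measure on $B$ with density proportional to $F(\theta^\circ,y)p_0(\xi^\circ,y)$. Its mean is $(g_2/g_1)(\theta^\circ)$. Put $\varphi(y)=y_1-\int y_1\,d\pi$. Since $\pi$ has a density, $V_0:=\int\varphi^2\,d\pi>0$.

Take a smooth $\zeta$ supported in the unit ball with $\zeta(0)=1$. For $h=M^{-1/(2\beta+d)}$ and a small fixed $\varepsilon>0$, define
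\[
q(\xi,y)=\varepsilon h^\beta\zeta\Big(\frac{\xi-\xi^\circ}h\Big)\varphi(y),\qquad
\bar q=\iint q\,p_0,\qquad
p_1=p_0\,\frac{1+q}{1+\bar q}.
\]

\textbf{1. Membership.}
We have $|q|,|\bar q|\le C\varepsilon h^\beta$. For large $M$, therefore, $p_1$ is a density and $\sup|p_1-p_0|\le C\varepsilon h^\beta$, so its marginal is at least $f_{\min}$. Scaling gives $\|q(\cdot,y)\|_{C^\beta}\le C\varepsilon$. For $h\le\rho/2$, the function $q(\cdot,y)$ vanishes outside the ball of radius $\rho/2$ about $\xi^\circ$. Leibniz's rule on the concentric ball of radius $\rho$ then gives $\|(\bar p_0q)(\cdot,y)\|_{C^\beta}\le C\varepsilon$. Hence $\bar p_1-\bar p_0=\bar p_0(q-\bar q)/(1+\bar q)$ has H\"older norm at most $C\varepsilon$, uniformly in $y$. For small $\varepsilon$, the law $\nu_1$ with density $p_1$ lies in $\mathfrak P$ and in the stated neighborhood of $\nu_0$.

\smallskip
\textbf{2. Separation.}
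Replacing $p_0$ by $p_1$ replaces $\pi$ by $(1+\varepsilon h^\beta\varphi)\pi$. This moves the first coordinate of the mean by exactly $\varepsilon h^\beta V_0$. The two drifts at $\theta^\circ$ therefore differ by at least $\varepsilon h^\beta V_0/\Delta$.

\smallskip
\textbf{3. Testing.}
The perturbation is supported on a set of $\nu_0$-measure $O(h^d)$, so
\[
\chi^2(\nu_1,\nu_0)=\frac{\Var_{\nu_0}(q)}{(1+\bar q)^2}\le C\varepsilon^2h^{2\beta+d}=\frac{C\varepsilon^2}M .
\]
For small $\varepsilon$, the two laws of the sample have $\chi^2$ divergence at most $e^{C\varepsilon^2}-1\le1$. By Cauchy--Schwarz their total variation distance is at most $1/2$, so the minimum of their densities has mass at least $1/2$. Integrating the triangle inequality at $\theta^\circ$ against this minimum gives, for every estimator $\tilde a$,
\[
\mathcal R_{\nu_0}(\tilde a)+\mathcal R_{\nu_1}(\tilde a)\ge\frac{\varepsilon V_0}{2\Delta}\,M^{-\beta/(2\beta+d)}. \qedhere
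\]
\end{proof}

\end{document}
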